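\documentclass[DIV=12,parskip=half]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\wsto}{\overset{*}{\rightharpoonup}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{First-Order $\Gamma$-Expansion of the $L^\alpha$-Regularized Beckmann Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

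\begin{document}
\maketitle

\begin{abstract}
We study vanishing $L^\alpha$ regularization in the Beckmann problem between arbitrary
measures, for $1<\alpha<d/(d-1)$. Lorenz, Mahler and Meyer proved $\Gamma$-convergence on
enlarged star-shaped domains, without a rate. We prove it on every Lipschitz domain, with
sharp rates for positive H\"older continuous costs.

Our main result identifies the next term of the $\Gamma$-expansion when the cost is positive
and $C^2$ and shortest curves avoid the boundary. This term has order
$\eps^{2/(2+(d-1)(\alpha-1))}$. Its coefficient is a sum of mean field planning problems, one
for each transport ray that carries mass. For atomic marginals without conjugate points it
selects a unique limit flow. For general marginals we show that the regularized flows need
not converge.
\end{abstract}

\section{Introduction}

Given two measures $\mu^+,\mu^-$ of equal mass on a compact domain $\Omega\subset\R^d$ and a
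cost function $w$, Beckmann's problem \cite{Beckmann} asks for the cheapest flow that carries
one measure to the other. With $\mu:=\mu^+-\mu^-$ it reads
\begin{equation}\tag{BP}\label{BP}
V:=\inf\Big\{\int_\Omega w\dd|q| : q\in\mathcal M(\Omega,\R^d),\ \Div q=\mu\Big\}.
\end{equation}
Optimal flows can be singular and non-unique. Lorenz, Mahler and Meyer \cite{LMM} therefore
consider
\begin{equation}\tag{BP$_\eps$}\label{BPe}
V_\eps:=\inf\Big\{\int_\Omega w|q|\dd x+\frac\eps\alpha\|q\|_\alpha^\alpha :
q\in L^\alpha(\Omega,\R^d),\ \Div q=\mu\Big\},
\end{equation}
together with a variant that has a second parameter $\delta$ of Huber type. Their main results
\cite[Theorems 4.5 and 4.10]{LMM} state that these problems $\Gamma$-converge to \eqref{BP}.
They assume that $\Omega$ is strictly star-shaped and that its Neumann Laplacian is invertible
on $W^{1,\alpha'}$. They also pose the regularized problems on larger domains and couple $\eps$
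to $\delta$.

Such a result says neither how large $V_\eps-V$ is nor which optimal flow appears in the
limit. We address both questions. Put
\[
\theta:=(d-1)(\alpha-1)\in(0,1).
\]
\begin{enumerate}
\item $\Gamma$-convergence holds on $\Omega$ itself, without the extra hypotheses
(Theorem~\ref{thm:gamma}). For positive $w\in C^{0,\sigma}$ we have
$V_\eps-V=O(\eps^{\sigma/(\sigma+\theta)})$, and this exponent is optimal
(Theorem~\ref{thm:rate} and Section~\ref{sec:sharp}).
\item If $w$ is positive and $C^2$ and shortest curves between the supports avoid
$\partial\Omega$, we compute the $\Gamma$-limit $\Lambda$ at the next order
(Theorem~\ref{thm:main}). No regularity of $\mu^\pm$ is needed. In particular,
\[
V_\eps=V+\eps^{\frac2{2+\theta}}\min\Lambda+o\big(\eps^{\frac2{2+\theta}}\big).
\]
For $w\equiv1$ and $\mu=\delta_x-\delta_y$ the coefficient is
$C_{d,\alpha}|x-y|^{(2-\theta)/(2+\theta)}$, with the explicit constant \eqref{eq:const}.
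\item In the setting of item 2, the whole family of regularized flows converges if the
marginals are atomic and no ray has conjugate endpoints (Corollary~\ref{cor:select}). For
general marginals it need not converge, even for $w\equiv1$ on a cube
(Theorem~\ref{thm:nonconv}).
\end{enumerate}

\subsection{Notation and problem statement}

We write $n:=d-1$ and $\alpha':=\alpha/(\alpha-1)$. The $L^p$ norm is $\|\cdot\|_p$, and
$|\cdot|$ denotes the Euclidean norm of a vector or matrix, the variation of a measure, or the
Lebesgue measure of a set. Absolutely continuous measures are identified with their densities.
The \emph{law} of a map is the image of the underlying finite measure, which need not have
mass one. The letter $\zeta$ stands for a uniformly distributed point of the unit ball, and
$\E_\zeta$ for the average over it. Constants $C$ may change from line to line.

\begin{assumption}\label{ass:general}
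Let $d\ge2$ and let $\Omega$ be the closure of a bounded connected Lipschitz domain. The
function $w:\Omega\to[0,\infty)$ is continuous and $1<\alpha<d/(d-1)$. The nonnegative
measures $\mu^\pm$ on $\Omega$ are mutually singular and have the same mass, which lies in
$(0,1]$.
\end{assumption}

\begin{remark}
This covers any two distinct probability measures, since removing their common part does not
change $\mu$. Assumption~\ref{ass:general} is in force unless we say otherwise.
\end{remark}

A flow $q$ is \emph{feasible} if $\Div q=\mu$, meaning that
$-\int\nabla\varphi\cdot\mathrm dq=\int\varphi\dd\mu$ for all $\varphi\in C^1(\R^d)$. The
Huber integrand of \cite[Lemma 3.4]{LMM} is
\[
G^*_{\eps,\delta}(x,p)=
\begin{cases}
\frac{w(x)}{2\delta}|p|^2-\delta w(x),&|p|<\delta,\\[2pt]
w(x)|p|+\frac\eps\alpha(|p|-\delta)^\alpha-\frac32\delta w(x),&|p|\ge\delta.
\end{cases}
\]
We set $H(q):=\int w\dd|q|$ for feasible $q$, and
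$H_{\eps,\delta}(q):=\int_\Omega G^*_{\eps,\delta}(x,q)\dd x$ for feasible $q\in L^\alpha$.
Both functionals are $+\infty$ elsewhere on $\mathcal M(\Omega,\R^d)$. Thus
$H_\eps:=H_{\eps,0}$ is the objective of \eqref{BPe}. Let
$V_{\eps,\delta}:=\inf H_{\eps,\delta}$. We always take $0<\eps\le1$ and
$0\le\delta<1/\alpha$. As in \cite{LMM}, $\Gamma$-convergence is sequential and refers to
weak-$*$ convergence.

\subsection{Related Work}

Problem \eqref{BPe} is a model of congested transport. Its description by measures on curves
and their traffic intensities is due to Carlier, Jimenez and Santambrogio \cite{CJS} and
Brasco, Carlier and Santambrogio \cite{BCS}. We use that description throughout, by way of
Smirnov's theorem \cite{Smirnov}. If \eqref{BP} has a solution in $L^\alpha$, comparison with
it gives $V_\eps-V=O(\eps)$; see \cite{San09} for sufficient conditions on the marginals. For
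a related congestion model, Milne and Nachman \cite{MN} bound the gap to the Wasserstein
distance from below. We know of no earlier rate or expansion for \eqref{BPe} when the optimal
flows are singular.

More is known when the transport plan is regularized instead of the flow. Cardoso-Perell\'o,
Gonz\'alez-Sanz and Nutz \cite{CGN} find the exact first-order term for $L^p$-regularized
quadratic transport between absolutely continuous measures. Their result involves Barenblatt
profiles and the exponent $2/(2+d(p-1))$, of which ours is the analogue in the $d-1$ directions
normal to a ray. Entropic expansions and selection principles are proved by Nutz and Zhong
\cite{NZ} for the distance cost with Lipschitz densities, and by Nenna, Pass, Pegon and Tocquec
\cite{NPPT} for non-degenerate costs. Gwozdz \cite{Gwozdz} shows that entropic selection can
fail. These penalties act on a different object, and the results do not apply to \eqref{BPe}.
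The notion of $\Gamma$-expansion goes back to \cite{AB}.

For $w\equiv1$ and two point masses, our cell problem is a first-order mean field planning
problem \cite{OPS} with Dirac data. In one space dimension, Cardaliaguet, Munoz and Porretta
\cite{CMP} study this problem and its self-similar profile. They also report an explicit
solution by Lions and Souganidis for linear coupling. The profile is therefore not new. Our
contribution is the derivation of the cell problems from \eqref{BPe}, for variable costs and
arbitrary marginals. We also borrow the moment-entropy inequality (see \cite{LYZ}) and
mollification along a transversal field (see \cite{EG}), and we prove the versions we need.

\subsection{Organization}

Section~\ref{sec:prelim} treats existence and the decomposition of flows into curves.
Section~\ref{sec:approx} contains the results for general Lipschitz domains, and
Section~\ref{sec:exp} the first-order expansion. Explicit formulas and counterexamples follow
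in Section~\ref{sec:ex}, and open questions in Section~\ref{sec:concl}. Two auxiliary lemmas
are proved in the appendix.

\section{Existence and Decomposition of Solutions}\label{sec:prelim}

We first reduce the Huber variant to the case $\delta=0$.

\begin{lemma}\label{lem:huber}
For every $\alpha>1$ we have
$H_{(1-\alpha\delta)\eps}-C\delta\le H_{\eps,\delta}\le H_\eps-\delta\|w\|_1$.
\end{lemma}
\begin{proof}
The terms of $G^*_{\eps,\delta}$ that contain $w$ add up to a number between
$w|p|-\frac32\delta w$ and $w|p|-\delta w$. For the remaining term, use
$0\le|p|^\alpha-(|p|-\delta)_+^\alpha\le\alpha\delta|p|^{\alpha-1}\le\alpha\delta(1+|p|^\alpha)$.
\end{proof}

\begin{lemma}\label{lem:exist}
Every signed measure $\tilde\mu$ on $\Omega$ with $\tilde\mu(\Omega)=0$ is the divergence of
some $p\in L^\alpha$ with $\|p\|_\alpha\le C\|\tilde\mu\|_{(W^{1,\alpha'})^*}$. The functional
$H_{\eps,\delta}$ has a minimizer, and the minimizer $q_\eps$ of $H_\eps$ is unique.
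\end{lemma}
\begin{proof}
Since $\alpha'>d$, the space $W^{1,\alpha'}$ embeds compactly into $C(\Omega)$. By Poincar\'e's
inequality, $\nabla\varphi\mapsto-\int\varphi\dd\tilde\mu$ is a functional on a subspace of
$L^{\alpha'}$ with norm at most $C\|\tilde\mu\|_{(W^{1,\alpha'})^*}$. The Hahn--Banach theorem
provides $p$. The remaining claims follow from the direct method and strict convexity.
\end{proof}

Curves are Lipschitz maps $\gamma:[0,1]\to\Omega$, and they carry the uniform topology. Other
parameter intervals are rescaled affinely. Define
\[
\int\xi\cdot\mathrm dq_\gamma:=\int_0^1\xi(\gamma)\cdot\gamma'\dd s,\qquad
\int f\dd i_\gamma:=\int_0^1f(\gamma)|\gamma'|\dd s,\qquad
\ell_w(\gamma):=\int w\dd i_\gamma .
\]
A \emph{routing} is a Borel measure $\nu$ on curves, with integrable length, under which
$\gamma(0)$ and $\gamma(1)$ have laws $\mu^+$ and $\mu^-$. Its flow
$q_\nu:=\int q_\gamma\dd\nu$ is feasible, and $|q_\nu|$ is bounded by the \emph{intensity}
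$i_\nu:=\int i_\gamma\dd\nu$. We quote the following converse.

\begin{theorem}[{Smirnov \cite[Theorem C]{Smirnov}; see also \cite{PS}}]\label{thm:smirnov}
For every feasible $q$ there is a routing $\nu$, concentrated on curves of constant speed, such
that $|q|=i_\nu+|q-q_\nu|$.
\end{theorem}

For the rest of this section let $w>0$. Let $d_w(x,y)$ be the minimum of $\ell_w$ over curves
from $x$ to $y$, and call the minimizers \emph{shortest}. As $\Omega$ is a connected Lipschitz
domain, $d_w$ is comparable to the Euclidean distance. Hence every shortest curve
$c:[0,\ell]\to\Omega$, parametrized by Euclidean arclength, satisfies
\begin{equation}\label{eq:chord}
|t-s|\le C_0|c(t)-c(s)|,\qquad C_0=C_0(\Omega,w).
\end{equation}
Theorem~\ref{thm:smirnov} shows that $V$ is at least the Kantorovich cost of $\mu^\pm$ for
$d_w$. A Borel selection of shortest curves gives the reverse inequality. By
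Kantorovich--Rubinstein duality there is a function $u$, $1$-Lipschitz for $d_w$, with
$V=-\int u\dd\mu$. We fix such a $u$. Then, for every curve $\gamma$ and every routing $\nu$,
\begin{equation}\label{eq:defect}
D(\gamma):=\ell_w(\gamma)-u(\gamma(1))+u(\gamma(0))\ge0,\qquad
\int w\dd i_\nu-V=\int D\dd\nu .
\end{equation}
Consequently the solutions of \eqref{BP} are exactly the flows $q_\nu$ with $\nu$ concentrated
on constant-speed curves with $D=0$. Such curves are shortest.

\begin{remark}\label{rem:speed}
Suppose that curves $\gamma_j$ of constant speed $\ell_j$ converge uniformly to $\gamma$, and
that $D(\gamma_j)\to0$. By lower semicontinuity of $\ell_w$ we get $D(\gamma)=0$ and
$\ell_w(\gamma_j)\to\ell_w(\gamma)$. So
$\ell_j\to\ell:=\ell_w(\gamma)/\int_0^1w(\gamma)\dd s$. As $\gamma$ is $\ell$-Lipschitz, it has
constant speed $\ell$. Moreover $\gamma_j'\wsto\gamma'$ in $L^\infty$, and therefore
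$q_{\gamma_j}\wsto q_\gamma$.
\end{remark}

The next lemma bounds the intensity of a thickened shortest curve.

\begin{lemma}\label{lem:tube}
Let $c:[0,\ell]\to\R^d$ satisfy \eqref{eq:chord}, let $g:(0,\ell)\to(0,\infty)$ be
$\frac1{4C_0}$-Lipschitz, and let $J\subset(0,\ell)$ be measurable. Then
$f(x):=\int_Jg(t)^{-d}\,\mathbf 1_{\{|x-c(t)|\le g(t)\}}\dd t$ satisfies
\[
\|f\|_1\le C|J|,\qquad\|f\|_\infty\le C\sup_Jg^{-n},\qquad
\|f\|_\alpha^\alpha\le C\int_Jg^{-\theta}\dd t .
\]
\end{lemma}
\begin{proof}
The first bound is Fubini's theorem. Let $T_x:=\{t\in J:|x-c(t)|\le g(t)\}$. For $s,t\in T_x$,
\[
|t-s|\le C_0(g(t)+g(s))\le2C_0g(t)+\tfrac14|t-s|.
\]
Thus $|T_x|\le6C_0g(t)$ for each $t\in T_x$, and so $\int_{T_x}g^{-1}\dd t\le6C_0$. This gives
the second bound. By H\"older's inequality it also gives
$f(x)^\alpha\le C\int_{T_x}g^{-n\alpha-1}\dd t$. Integrate in $x$ and use
$d-n\alpha-1=-\theta$.
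\end{proof}

\section{Approximation Results}\label{sec:approx}

We push flows into the domain, so that it need not be enlarged. The following standard fact is
proved in the appendix.

\begin{lemma}\label{lem:field}
There are $X\in C_c^\infty(\R^d,\R^d)$ and $s_0\in(0,1]$ such that
$T_{s,\zeta}(x):=x+s(X(x)+\zeta)$ maps $\Omega$ into $\Omega$ whenever $0\le s\le s_0$ and
$|\zeta|\le1$.
\end{lemma}

\begin{theorem}\label{thm:gamma}
$H_{\eps,\delta}$ $\Gamma$-converges to $H$ in $\mathcal M(\Omega,\R^d)$ as
$(\eps,\delta)\to0$ in any manner. For $\alpha\ge d/(d-1)$ the same holds if and only if there
is a feasible $p\in L^\alpha$.
\end{theorem}
\begin{proof}
Without such a $p$ we have $H_{\eps,\delta}\equiv\infty$, whereas $H\not\equiv\infty$. So let
$p\in L^\alpha$ be feasible. For $\alpha<d/(d-1)$ it exists by Lemma~\ref{lem:exist}.

\emph{1. $\liminf$-condition.} By Lemma~\ref{lem:huber}, $H_{\eps,\delta}\ge H-C\delta$, and
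$H$ is weak-$*$ lower semicontinuous.

\emph{2. $\limsup$-condition.} For a vector measure $q$ on $\Omega$ define $S_sq$ by
\[
\int\xi\cdot\mathrm dS_sq:=\E_\zeta\int\xi(T_{s,\zeta}(x))\cdot(\mathrm{Id}+s\,\mathrm DX(x))\dd q(x).
\]
This measure is supported in $\Omega$ and has a bounded density. As $s\to0$ we have
$S_sq\wsto q$ and $\limsup\int w\dd|S_sq|\le\int w\dd|q|$. Testing with
$\varphi\circ T_{s,\zeta}$ shows that $S_s$ preserves the condition $\Div q=0$. Finally
$S_sp\to p$ in $L^1$. Indeed, this holds for continuous fields with compact support in the
interior by a change of variables, and the $S_s$ are uniformly bounded on $L^1$.

If $q$ is feasible, then $q^s:=p+S_s(q-p)$ is therefore feasible and lies in $L^\alpha$. It
satisfies $q^s\wsto q$ and $\limsup H(q^s)\le H(q)$. Let $s=s(\eps)\to0$ so slowly that
$\eps\|q^s\|_\alpha^\alpha\to0$, and use $H_{\eps,\delta}\le H_\eps$.
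\end{proof}

\begin{theorem}\label{thm:rate}
Let $w>0$ have the concave modulus of continuity $\omega$. There is $C=C(\Omega,w,\alpha)$,
independent of $\mu$, such that
\[
-C\delta\le V_{\eps,\delta}-V\le C\big(\omega(s)+s+\eps s^{-\theta}\big)
\qquad\text{for all }0<s\le s_0 .
\]
If $w\in C^{0,\sigma}$ with $0<\sigma\le1$, then
$0\le V_\eps-V\le C\eps^{\sigma/(\sigma+\theta)}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:huber} only the upper bound for $\delta=0$ needs proof. Let $q_\nu$ solve
\eqref{BP}, with $\nu$ concentrated on $\{D=0\}$. Put $C_1:=1+\|X\|_\infty$. Replace each curve
of $\nu$, written as $c:[0,\ell]\to\Omega$ in arclength, by the random curve
\[
c_\zeta(t):=T_{g(t),\zeta}(c(t)),\qquad
g(t):=\min\Big\{s,\frac t{4C_0C_1},\frac{\ell-t}{4C_0C_1}\Big\}.
\]
It lies in $\Omega$ and has the same endpoints, so we obtain a routing $\tilde\nu$. We have
$|c_\zeta-c|\le C_1g$ and $|c_\zeta'|\le1+C(g+|g'|)$. Also $\int|g'|\le2s$, and $\ell\le C$ by
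\eqref{eq:chord}. Hence $\ell_w(c_\zeta)\le\ell_w(c)+C(\omega(s)+s)$.

For fixed $t$, the point $c_\zeta(t)$ is uniform on a ball of radius $g(t)$ that lies within
distance $C_1g(t)$ of $c(t)$. Lemma~\ref{lem:tube}, applied to $C_1g$, gives
$\|\E_\zeta i_{c_\zeta}\|_\alpha^\alpha\le C\int g^{-\theta}\le Cs^{-\theta}$, since
$\theta<1$. By Minkowski's inequality $\|i_{\tilde\nu}\|_\alpha^\alpha\le Cs^{-\theta}$. Now
test \eqref{BPe} with $q_{\tilde\nu}$. For the last claim take
$s=s_0\eps^{1/(\sigma+\theta)}$.
\end{proof}

\section{First-Order Expansion}\label{sec:exp}

Throughout this section we require the following.

\begin{assumption}\label{ass:smooth}
The function $w$ is positive on $\Omega$ and of class $C^2$ in the interior. Every shortest
curve from $\spt\mu^+$ to $\spt\mu^-$ lies in the interior of $\Omega$.
\end{assumption}

For $w\equiv1$ this holds whenever the convex hull of $\spt\mu$ lies in the interior.
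Section~\ref{sec:sharp} shows that neither the smoothness nor the interior condition can be
dropped. The union of the curves in Assumption~\ref{ass:smooth} is compact. In arclength each
of them is $C^3$ and solves the geodesic equation
\begin{equation}\label{eq:geo}
w(c)\,c''=\nabla w(c)-(\nabla w(c)\cdot c')\,c',
\end{equation}
whose initial value problem has a unique solution.

\subsection{Transport Rays}

Let $\cC$ be the set of non-constant curves of constant speed from $\spt\mu^+$ to $\spt\mu^-$
with $D=0$. Along these curves $u$ increases at rate $w$ per unit length. A \emph{ray} is a
maximal element, with respect to inclusion, among their images. The classical non-crossing
property takes the following form.

\begin{lemma}\label{lem:rays}
Each $\gamma\in\cC$ lies in exactly one ray. Distinct rays meet at most in common endpoints.
\end{lemma}
\begin{proof}
The curves of $\cC$ whose image contains that of $\gamma$ form a compact set, by
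Remark~\ref{rem:speed}. One that maximizes the increase of $u$ traces a ray.

Suppose two rays share a point that is interior to one of them. Following either ray up to that
point and the other one afterwards gives a curve from $\spt\mu^+$ to $\spt\mu^-$ with $D=0$.
Both of these curves solve \eqref{eq:geo}. By uniqueness, the two rays are overlapping arcs of
one geodesic. Their union is then the image of a curve in $\cC$, so they coincide by
maximality.
\end{proof}

Let $q=q_\nu$ solve \eqref{BP}. Since $\mu^+\perp\mu^-$, we can take $\nu$ concentrated on
$\cC$. Let $R$ be a ray with arclength parametrization $c:[0,L]\to R$, and let $\cC_R$ be the
set of curves of $\cC$ that lie in $R$. Each of them runs from $c(a)$ to $c(b)$ for some $a<b$.
By Lemma~\ref{lem:rays},
\begin{equation}\label{eq:mult}
q|_R=m_R\,c'\,\mathcal H^1|_R,\qquad m_R(t):=\nu\{\gamma\in\cC_R:a<t<b\}.
\end{equation}
So the \emph{multiplicity} $m_R\in BV(\R)$ depends only on $q$, and it vanishes for all but
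countably many rays. The laws of $c(a)$ and $c(b)$ under $\nu|_{\cC_R}$ are dominated by
$\mu^+$ and $\mu^-$, and hence are mutually singular. Therefore the laws of $a$ and $b$ are the
positive and negative parts of the measure $m_R'$.

Extend $c$ slightly as a solution of \eqref{eq:geo}. Let $N(t)\in\R^{d\times n}$ be an
orthonormal frame of $c'(t)^\perp$ that solves $N'=-c'\kappa^\top$, where
$\kappa:=N^\top c''$. Then $\Phi(t,y):=c(t)+N(t)y$ is a diffeomorphism from a neighborhood of
$[0,L]\times\{0\}$ onto a neighborhood of $R$. Its Jacobian is $1-\kappa\cdot y$, and a curve
$\gamma=\Phi(t,y)$ satisfies
\begin{equation}\label{eq:metric}
|\gamma'|^2=(1-\kappa\cdot y)^2t'^2+|y'|^2 .
\end{equation}
Put $w_0:=w\circ c$. Equation \eqref{eq:geo} gives $N^\top\nabla w(c)=w_0\kappa$. Hence,
uniformly in $t$,
\begin{equation}\label{eq:taylor}
W(t,y):=w(\Phi(t,y))(1-\kappa\cdot y)=w_0(t)+\tfrac12\,y\cdot Q(t)y+o(|y|^2),
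\end{equation}
where $Q:=N^\top\mathrm D^2w(c)N-2w_0\kappa\kappa^\top$. The second variation of $\ell_w$ is
\[
I(z):=\frac12\int_0^L\big(w_0|z'|^2+z\cdot Qz\big)\dd t,\qquad z\in H^1_0((0,L),\R^n).
\]
Elements of $H^1_0(a,b)$ are extended by zero. By \eqref{eq:metric} and \eqref{eq:taylor},
\begin{equation}\label{eq:second}
D\big([a,b]\ni t\mapsto\Phi(t,rz(t))\big)=r^2I(z)+o(r^2)\qquad(r\to0),
\end{equation}
uniformly over $a,b$ and over $z\in H^1_0(a,b)$ with a given Lipschitz bound. In particular
$I\ge0$.

We call $R$ \emph{degenerate} if $I(J)=0$ for some $J\ne0$, that is, if its endpoints are
conjugate. Such a $J$ minimizes $I$ and so solves $(w_0J')'=QJ$. Its zeros are therefore
isolated. Since the term containing $Q$ is compact, it follows that $I$ is coercive on
$H^1_0(a,b)$ unless $R$ is degenerate and $(a,b)=(0,L)$. For constant $w$ we have $Q=0$, and no
ray is degenerate.

\subsection{The Cell Problem}

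Let $\mathcal Z$ be the set of triples $(a,b,z)$ with $0\le a<b\le L$ and
$z\in H^1_0((a,b),\R^n)$. We give it the topology of $\R^2\times C([0,L],\R^n)$, for which $I$
is lower semicontinuous. A finite Borel measure $P$ on $\mathcal Z$ induces a measure $\rho_P$
on $(0,L)\times\R^n$ by
\[
\int f\dd\rho_P:=\int\!\!\int_a^bf(t,z(t))\dd t\dd P .
\]

\begin{definition}\label{def:cell}
The measure $P$ is \emph{admissible} for a multiplicity $m$ if $a$ and $b$ have laws $(m')^+$
and $(m')^-$. We set
\[
\cE(P):=\int I(z)\dd P+\frac1\alpha\|\rho_P\|_\alpha^\alpha,\qquad
E_R(m):=\inf\{\cE(P):P\text{ admissible for }m\},
\]
where $\cE(P)=\infty$ if $\rho_P\notin L^\alpha$. The limit functional is
\[
\Lambda(q):=\begin{cases}\sum_{R\text{ ray}}E_R(m_R),&q\text{ solves \eqref{BP}},\\
\infty,&\text{otherwise.}\end{cases}
\]
\end{definition}

For admissible $P$, the $t$-marginal of $\rho_P$ is $m$. The next lemma is proved in the
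appendix. In it, $h(t):=(\min\{\tau,t-a,b-t\})_+$ for some $\tau>0$, and $\zeta\in\R^n$.

\begin{lemma}\label{lem:cell}
\begin{enumerate}
\item $E_R(m)$ is finite. It is unchanged if $P$ is restricted to laws of triples
$(a,b,y+h\zeta)$ in which the functions $y$ have a common Lipschitz bound and $\zeta$ is
independent of $(a,b,y)$.
\item If $R$ is degenerate, then $E_R(M\mathbf 1_{(0,L)})=0$ for every $M\ge0$.
\end{enumerate}
\end{lemma}

The lower bound needs a version of \eqref{eq:second} for curves that need not be graphs over
$R$.

\begin{lemma}\label{lem:local}
Let $\gamma\in\cC_R$ run from $c(a)$ to $c(b)$, and let $I$ be coercive on $H^1_0(a,b)$. Let
$\gamma_j\to\gamma$ uniformly, where the $\gamma_j$ have constant speed, have both endpoints on
$R$, and satisfy $D(\gamma_j)\to0$. For large $j$ write $\gamma_j=\Phi(t_j,y_j)$, and define
$\bar y_j\in H^1_0(a,b)$ by $\bar y_j(a+(b-a)s):=y_j(s)$. Then
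\[
D(\gamma_j)\ge(1-o(1))\,I(\bar y_j).
\]
\end{lemma}
\begin{proof}
By Remark~\ref{rem:speed} the speeds $\ell_j$ converge to $\ell:=b-a$. Also $y_j\to0$ and
$t_j(s)\to a+\ell s$ uniformly. Put $v_j:=(1-\kappa(t_j)\cdot y_j)t_j'$. By \eqref{eq:metric},
\[
|v_j|\le\ell_j,\qquad|y_j'|^2=\ell_j^2-v_j^2\le2\ell_j(\ell_j-v_j).
\]
Thus $t_j'\le\ell+o(1)$ uniformly. Since $\int_0^1t_j'\to\ell$, we get $t_j'\to\ell$ in $L^1$.

The endpoints lie on $R$, so $u(\gamma_j(1))-u(\gamma_j(0))=\int_0^1w_0(t_j)t_j'\dd s$. With
\eqref{eq:taylor} and $\|y_j\|_\infty\le\|y_j'\|_2$ we obtain
\begin{align*}
D(\gamma_j)&=\int_0^1w(\gamma_j)(\ell_j-v_j)+\big(W(t_j,y_j)-w_0(t_j)\big)t_j'\dd s\\
&\ge\int_0^1\frac{w(\gamma_j)}{2\ell_j}|y_j'|^2+\frac12\,y_j\cdot Q(t_j)y_j\,t_j'\dd s
-o(\|y_j'\|_2^2)\;\ge\;I(\bar y_j)-o(\|y_j'\|_2^2).
\end{align*}
Coercivity absorbs the error term.
\end{proof}

\subsection{Convergence of the Rescaled Functionals}

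\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:general} and~\ref{ass:smooth} hold. Let $\eps\to0$ and
$0\le\delta=o(\eps^{2/(2+\theta)})$. Then
\[
\Gamma\text{-}\lim\ \frac{H_{\eps,\delta}-V}{\eps^{2/(2+\theta)}}=\Lambda
\]
with respect to weak-$*$ convergence in $\mathcal M(\Omega,\R^d)$. Moreover, $\Lambda$ is
bounded on the set of solutions of \eqref{BP}.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:huber} we may assume $\delta=0$. Put $r:=\eps^{1/(2+\theta)}$, so that
$\eps/r^2=r^\theta$.

\emph{1. $\liminf$-condition.} Let $\eps_j\to0$ and $q_j\wsto q$. We may assume that
$r_j^{-2}(H_{\eps_j}(q_j)-V)$ converges to a finite limit $Z$, and we pass to subsequences
freely. Take routings $\nu_j$ for $q_j$ from Theorem~\ref{thm:smirnov}. By \eqref{eq:defect},
\begin{equation}\label{eq:split}
H_{\eps_j}(q_j)-V\ge\int D\dd\nu_j+\int w\dd|q_j-q_{\nu_j}|
+\frac{\eps_j}\alpha\|i_{\nu_j}\|_\alpha^\alpha .
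\end{equation}

\emph{Step 1: the limit routing.} The curves have constant speed and bounded mean length, so
$(\nu_j)$ is tight in $C([0,1],\Omega)$. By Skorokhod's representation theorem, there are
random curves $\gamma_j$ with laws $\nu_j$ on a finite measure space $(\Xi,\mathbb P)$ that
converge uniformly to some $\gamma$ almost everywhere. By \eqref{eq:split},
$D(\gamma_j)\to0$ in $L^1(\mathbb P)$, and we may assume this almost everywhere as well. In
particular the lengths are equi-integrable. Remark~\ref{rem:speed} shows that the law $\nu$ of
$\gamma$ is a routing concentrated on $\cC$, and that $q_{\nu_j}\wsto q_\nu$. The middle term
of \eqref{eq:split} tends to zero. Hence $q=q_\nu$, and $q$ solves \eqref{BP}.

\emph{Step 2: the endpoints lie on the rays.} Fix distinct rays $R_1,\dots,R_{k_0}$. The points
$\gamma_j(0)$ and $\gamma(0)$ all have the same law $\mu^+$. So for every
$\varphi\in C(\Omega)$,
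\[
\limsup_j\int\big|\mathbf 1_{R_k}(\gamma_j(0))-\mathbf 1_{R_k}(\gamma(0))\big|\dd\mathbb P
\le2\|\mathbf 1_{R_k}-\varphi\|_{L^1(\mu^+)} .
\]
The right-hand side can be made arbitrarily small. The same argument applies to the final
points. After passing to a subsequence, almost everywhere on $\{\gamma\in\cC_{R_k}\}$ both
endpoints of $\gamma_j$ lie on $R_k$ for all large $j$.

\emph{Step 3: blow-up around one ray.} Fix $\eta\in(0,1)$ and $R=R_k$. Let $\Xi_k$ be the set on
which $\gamma\in\cC_R$ and $I$ is coercive on $H^1_0(a,b)$. On $\Xi_k$ put
$z_j:=\bar y_j/r_j$ if $\gamma_j$ lies in the range of $\Phi$, has its endpoints on $R$, and
satisfies $D(\gamma_j)\ge(1-\eta)I(\bar y_j)$. Otherwise put $z_j:=0$. By Step 2 and
Lemma~\ref{lem:local}, almost everywhere the first case occurs for all large $j$. The law
$P_{k,j}$ of $(a,b,z_j)$ on $\Xi_k$ satisfies
\[
(1-\eta)\int I\dd P_{k,j}\le r_j^{-2}\int_{\Xi_k}D(\gamma_j)\dd\mathbb P\le C .
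\]
The coercivity constant is a positive measurable function of $(a,b)$, and the law of $(a,b)$
does not depend on $j$. By Markov's inequality, the mass of $P_{k,j}$ outside the compact set
$\{\|z'\|_2\le K,\ b-a\ge1/K\}$ therefore tends to zero as $K\to\infty$, uniformly in $j$. So we
may assume that $P_{k,j}\to P_k$ narrowly on $\mathcal Z$. The sets $\Xi_k$ are disjoint, and
hence
\begin{equation}\label{eq:lowI}
\liminf_jr_j^{-2}\int D\dd\nu_j\ge(1-\eta)\sum_k\int I\dd P_k .
\end{equation}

Let $0\le f_k\in C_c((0,L)\times\R^n)$. For large $j$ define
$f_{k,j}(\Phi(t,y)):=f_k(t,y/r_j)$, and extend this function by zero. Since $f_k$ is uniformly
continuous, almost everywhere on $\Xi_k$ we have, for large $j$,
\[
\int f_{k,j}\dd i_{\gamma_j}=\ell_j\int_0^1f_k\big(t_j(s),z_j(a+(b-a)s)\big)\dd s
=\int_a^bf_k(t,z_j(t))\dd t+o(1).
\]
The error term is bounded below by $-L\|f_k\|_\infty$ for every $j$. Fatou's lemma yields
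\begin{equation}\label{eq:lowrho}
\liminf_j\int f_{k,j}\dd i_{\nu_j}\ge\int f_k\dd\rho_{P_k}.
\end{equation}

\emph{Step 4: summation.} By Lemma~\ref{lem:rays}, the functions $f_{k,j}$, $k\le k_0$, have
disjoint supports for large $j$. Young's inequality gives
\[
\frac{r_j^\theta}\alpha\|i_{\nu_j}\|_\alpha^\alpha\ge
\sum_k\Big(\int f_{k,j}\dd i_{\nu_j}-\frac1{\alpha'r_j^n}\int f_{k,j}^{\alpha'}\dd x\Big),
\]
and $r_j^{-n}\int f_{k,j}^{\alpha'}\dd x\to\|f_k\|_{\alpha'}^{\alpha'}$. We use
\eqref{eq:lowrho} and take the supremum over the $f_k$. Together with \eqref{eq:split} and
\eqref{eq:lowI}, this gives
\[
Z\ge(1-\eta)\sum_{k\le k_0}\cE(P_k).
\]
If $R_k$ is not degenerate, then $P_k$ is admissible for $m_{R_k}$. Otherwise $P_k$ may lack
some mass at $(a,b)=(0,L)$. By part 2 of Lemma~\ref{lem:cell} and Minkowski's inequality, this
mass can be added with an arbitrarily small increase of $\cE$. In both cases
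$\cE(P_k)\ge E_{R_k}(m_{R_k})$. As $\eta$ and the rays were arbitrary, $Z\ge\Lambda(q)$.

\emph{2. $\limsup$-condition.} Let $q=q_\nu$ solve \eqref{BP}, with $\nu$ concentrated on
$\cC$. Let $R_1,R_2,\dots$ be the rays with $\nu(\cC_R)>0$; this list may be finite or empty.
Fix $\eta\in(0,1]$ and the first $k_0\ge0$ of these rays. Let $\nu'$ be the restriction of $\nu$
to the curves that lie in none of them, and put
\[
M_{k_0}:=\sup_R\nu'(\cC_R).
\]
Then $M_{k_0}\to0$ as the list is exhausted. For $k\le k_0$, Lemma~\ref{lem:cell} provides
measures $P_k$ that are admissible for $m_{R_k}$, are concentrated on uniformly Lipschitz
functions, and satisfy $\sum_k\cE(P_k)\le\sum_kE_{R_k}(m_{R_k})+\eta$.

For small $r$ we define a routing $\nu^r$ by two replacements.
\begin{itemize}
\item For $k\le k_0$, replace $\nu|_{\cC_{R_k}}$ by the law under $P_k$ of the curve
$[a,b]\ni t\mapsto\Phi(t,rz(t))$.
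\item Replace each curve of $\nu'$, written as $c:[0,\ell]\to\Omega$ in arclength, by
$c+rh\zeta$. Here $h(t):=\min\{\eta,t,\ell-t\}$ and $\zeta\in\R^d$.
\end{itemize}
The laws of the endpoints are unchanged. The perturbations tend to zero in $W^{1,\infty}$ and
the multiplicities are preserved, so $q_{\nu^r}\wsto q$ by \eqref{eq:mult}. In the estimates
below, $C$ does not depend on $q$, $\eta$ or $k_0$.

\emph{Step 1: lengths.} We expand $w(x)|v|$ to second order around $(c,c')$. The linear term has
zero mean in $\zeta$, and so
$\E_\zeta D(c+rh\zeta)\le Cr^2\int(h^2+h'^2)\dd t\le C\eta r^2$. With \eqref{eq:second},
\[
\limsup_{r\to0}r^{-2}\int D\dd\nu^r\le\sum_k\int I\dd P_k+C\eta .
\]

\emph{Step 2: intensity near the chosen rays.} By \eqref{eq:metric}, the intensity $i_k$ of the
curves coming from $P_k$ satisfies
$i_k(\Phi(t,y))\le(1+o(1))\,r^{-n}\rho_{P_k}(t,y/r)$, uniformly in $(t,y)$. Fix $\tau>0$. The
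parts of the $i_k$ with $\tau\le t\le L_k-\tau$ have disjoint supports for small $r$. The other
parts have $L^\alpha$ norm at most
$2r^{-\theta/\alpha}\|\rho_{P_k}\mathbf 1_{\{t\notin[\tau,L_k-\tau]\}}\|_\alpha$. Letting
$r\to0$ and then $\tau\to0$, we find
\[
\limsup_{r\to0}r^\theta\Big\|\sum_ki_k\Big\|_\alpha^\alpha\le\sum_k\|\rho_{P_k}\|_\alpha^\alpha .
\]

\emph{Step 3: the remaining intensity.} For a curve $\gamma$ of $\nu'$, let $f^1_\gamma$ and
$f^2_\gamma$ be the functions of Lemma~\ref{lem:tube} for $g=rh$, with $J=\{h<\eta\}$ and
$J=\{h=\eta\}$ respectively. The intensity coming from $\nu'$ is at most $C(F_1+F_2)$, where
$F_l:=\int f^l_\gamma\dd\nu'$. That lemma and Minkowski's inequality give
$r^\theta\|F_1\|_\alpha^\alpha\le C\eta^{1-\theta}$.

For $F_2$ we use that tubes around different rays hardly overlap. The function
$f^2_{\tilde\gamma}$ is bounded by $C(r\eta)^{-n}$ and is supported within distance $r\eta$ of
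$\tilde\gamma$. Hence
\[
(r\eta)^n\int f^2_\gamma f^2_{\tilde\gamma}\dd x\le
C\,\big|\{t:\dist(c(t),\tilde\gamma)\le2r\eta\}\big| .
\]
The right-hand side is bounded. By Lemma~\ref{lem:rays} it tends to zero unless $\gamma$ and
$\tilde\gamma$ lie in the same ray. Integrating against $\nu'\otimes\nu'$, we obtain
$\limsup(r\eta)^n\|F_2\|_2^2\le CM_{k_0}$ by dominated convergence. Since $1<\alpha<2$ and
$\|F_2\|_1\le C$, H\"older's inequality
$\|F_2\|_\alpha^\alpha\le\|F_2\|_1^{2-\alpha}\|F_2\|_2^{2(\alpha-1)}$ yields
\[
\limsup_{r\to0}r^\theta\|F_2\|_\alpha^\alpha\le C\eta^{-\theta}M_{k_0}^{\alpha-1}.
\]

\emph{Step 4: conclusion.} The three steps show that
$\limsup_{r\to0}r^{-2}(H_\eps(q_{\nu^r})-V)$ is at most
\[
\sum_k\int I\dd P_k+C\eta+\frac1\alpha\bigg[\Big(\sum_k\|\rho_{P_k}\|_\alpha^\alpha\Big)^{1/\alpha}
+C\big(\eta^{1-\theta}+\eta^{-\theta}M_{k_0}^{\alpha-1}\big)^{1/\alpha}\bigg]^\alpha .
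\]
For $k_0=0$ and $\eta=1$, this bound and the $\liminf$-condition give $\Lambda(q)\le C$. If we
choose first $\eta$ small and then $k_0$ large, the bound exceeds $\Lambda(q)$ by arbitrarily
little. For small $r$ all these flows lie in a fixed ball of $\mathcal M(\Omega,\R^d)$, on which
weak-$*$ convergence is metrizable. A diagonal argument gives a recovery sequence.
\end{proof}

\begin{corollary}\label{cor:value}
Under the assumptions of Theorem~\ref{thm:main},
\[
V_{\eps,\delta}=V+\eps^{\frac2{2+\theta}}\min\Lambda+o\big(\eps^{\frac2{2+\theta}}\big),
\]
and every weak-$*$ cluster point of minimizers of $H_{\eps,\delta}$ minimizes $\Lambda$. The
condition $\delta=o(\eps^{2/(2+\theta)})$ is necessary for this expansion.
\end{corollary}
\begin{proof}
Since $w>0$, the minimizers are bounded in $\mathcal M(\Omega,\R^d)$. So the first two claims
are the usual consequences of $\Gamma$-convergence. The last one follows from the case
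$\delta=0$ and the inequality $V_{\eps,\delta}\le V_\eps-\delta\|w\|_1$.
\end{proof}

\begin{corollary}\label{cor:select}
Assume in addition that no ray is degenerate.
\begin{enumerate}
\item $\min\Lambda=0$ if and only if some solution of \eqref{BP} gives zero mass to every ray.
\item All minimizers of $\Lambda$ have the same multiplicities $m_R$.
\item If $\mu^\pm$ are purely atomic, with finitely or infinitely many atoms, then $\Lambda$ has
a unique minimizer, and the whole family $q_\eps$ converges to it weakly-$*$.
\end{enumerate}
\end{corollary}
\begin{proof}
On a fixed ray, coercivity gives $\int|y|^2\dd\rho_P\le C\cE(P)$. For every function $f$ on
$(0,L)\times\R^n$ and every $K>0$,
\begin{equation}\label{eq:interp}
\|f\|_1\le CK^{n/\alpha'}\|f\|_\alpha+K^{-2}\int|y|^2|f| .
\end{equation}
So $\cE(P_j)\to0$ implies $\|\rho_{P_j}\|_1\to0$. Hence $E_R(m)=0$ only for $m=0$, which proves
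the first claim.

Let $q^1,q^2$ minimize $\Lambda$, with multiplicities $m_R^1,m_R^2$. Their mean is the flow of
the mean routing. Hence the mean of two measures admissible for $m_R^1$ and $m_R^2$ is
admissible for $\frac12(m_R^1+m_R^2)$. By convexity of $\cE$,
\[
E_R\big(\tfrac12(m^1_R+m^2_R)\big)\le\tfrac12E_R(m^1_R)+\tfrac12E_R(m^2_R),
\]
and minimality forces equality on every ray. The densities $\rho^1_j,\rho^2_j$ of minimizing
sequences therefore satisfy
\[
\tfrac12\|\rho_j^1\|_\alpha^\alpha+\tfrac12\|\rho_j^2\|_\alpha^\alpha
-\big\|\tfrac12(\rho_j^1+\rho_j^2)\big\|_\alpha^\alpha\to0 .
\]
By uniform convexity $\rho^1_j-\rho^2_j\to0$ in $L^\alpha$, and by \eqref{eq:interp} also in
$L^1$. Taking $t$-marginals gives $m_R^1=m_R^2$.

The curves of $\cC$ between two given distinct points form a compact set. Each of them is
isolated in this set, since $D(\gamma_j)=0$ forces $y_j=0$ for large $j$ in
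Lemma~\ref{lem:local}. So there are finitely many. For atomic marginals every solution of
\eqref{BP} is thus carried by countably many rays, and it is determined by its multiplicities.
The third claim now follows from the second and Corollary~\ref{cor:value}.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Point Masses}

For constant multiplicity the cell problem reduces to a problem for a matrix-valued function of
one variable. Let $U$ be the probability density on $\R^n$ that is proportional to the
Barenblatt profile $(1-|y|^2/(n+2\alpha'))_+^{1/(\alpha-1)}$. Beta integrals show that its
covariance is the identity and that
\[
g_*:=\frac1\alpha\|U\|_\alpha^\alpha=\frac{2\alpha'}{\alpha(n+2\alpha')}
\left(\frac{(\pi(n+2\alpha'))^{n/2}\,\Gamma(\alpha')}{\Gamma(\alpha'+n/2)}\right)^{1-\alpha}.
\]
Define
\begin{equation}\label{eq:const}
\beta:=1+\frac{2(\alpha-1)}{2+\theta}\in(1,\alpha),\qquad
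C_{d,\alpha}:=\frac{2+\theta}{2-\theta}\;g_*^{\frac2{2+\theta}}
\left(2\pi n\,\frac{\Gamma(\frac1\theta+\frac12)^2}{\Gamma(\frac1\theta)^2}\right)^{\frac\theta{2+\theta}} .
\end{equation}

\begin{proposition}\label{prop:explicit}
For $M>0$ and $0\le a<b\le L$,
\[
E_R(M\mathbf 1_{(a,b)})=M^\beta\inf_{A\in H^1_0((a,b),\R^{n\times n})}
\int_a^b\frac{w_0}2|A'|^2+\frac12\tr(A^\top QA)+g_*|\det A|^{1-\alpha}\dd t .
\]
For $w\equiv1$ this equals $C_{d,\alpha}\,M^\beta\,(b-a)^{(2-\theta)/(2+\theta)}$.
\end{proposition}
\begin{proof}
Multiplying $P$ by $M$ and $z$ by $M^{(\alpha-1)/(2+\theta)}$ multiplies both terms of $\cE$ by
$M^\beta$. So let $M=1$. The law of $z=AY$, where $Y$ has density $U$, gives the inequality
``$\le$''.

For the converse, take $P$ as in part 1 of Lemma~\ref{lem:cell}. Then
$\Sigma(t):=\int zz^\top\dd P$ is Lipschitz, and it is positive definite on $(a,b)$. Put
$B:=(\int z'z^\top\dd P)\Sigma^{-1}$. Let $A$ solve $A'=BA$, with $A=\Sigma^{1/2}$ at the
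midpoint. Both $\Sigma$ and $AA^\top$ solve $S'=BS+SB^\top$, so they agree. Since
$\int(z'-Bz)z^\top\dd P=0$, we get
\[
|A'|^2=\int|Bz|^2\dd P\le\int|z'|^2\dd P,\qquad\tr(A^\top QA)=\int z\cdot Qz\dd P .
\]
As $|A|^2=\tr\Sigma$ vanishes at $a$ and $b$, we have $A\in H^1_0$. The density $f$ of
$A(t)^{-1}z(t)$ has the same mass and second moment as $U$. Writing
$U^{\alpha-1}=(c_1-c_2|y|^2)_+$, we obtain the moment-entropy inequality
\[
\int(f^\alpha-U^\alpha)\ge\alpha\int U^{\alpha-1}(f-U)\ge\alpha\int(c_1-c_2|y|^2)(f-U)=0 .
\]
It says that $\frac1\alpha\int\rho_P(t,y)^\alpha\dd y\ge g_*|\det A(t)|^{1-\alpha}$. This proves
``$\ge$''.

Now let $w\equiv1$ and $\ell:=b-a$. The function $v:=|A|/\sqrt n$ satisfies $nv'^2\le|A'|^2$ and
$|\det A|\le v^n$, with equality for $A=v\,\mathrm{Id}$. So it remains to minimize
$\int(\frac n2v'^2+g_*v^{-\theta})\dd t$ over $0\le v\in H^1_0(a,b)$. If $\max v=\bar v$, the
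inequality of arithmetic and geometric means bounds this integral from below by
\[
\psi(\bar v):=g_*\ell\,\bar v^{-\theta}+2\sqrt{2ng_*}\int_0^{\bar v}\sqrt{s^{-\theta}-\bar v^{-\theta}}\dd s .
\]
Equality holds if $v$ rises and falls once, with
$\frac n2v'^2=g_*(v^{-\theta}-\bar v^{-\theta})$. Such a profile occupies an interval of length
\[
T(\bar v)=\sqrt{2n/g_*}\;j_\theta\,\bar v^{1+\theta/2},\qquad
j_\theta:=\int_0^1\frac{\mathrm ds}{\sqrt{s^{-\theta}-1}}
=\sqrt\pi\,\frac{\Gamma(\frac1\theta+\frac12)}{\Gamma(\frac1\theta)} .
\]
We have $\psi'(\bar v)=\theta g_*\bar v^{-\theta-1}(T(\bar v)-\ell)$. So $\psi$ is minimal
exactly where $T(\bar v)=\ell$, and there the lower bound is attained. Since
$\int_0^1\sqrt{s^{-\theta}-1}\dd s=\theta j_\theta/(2-\theta)$, the minimum is
$\frac{2+\theta}{2-\theta}g_*\ell\,\bar v^{-\theta}$ with
$\bar v^{2+\theta}=g_*\ell^2/(2nj_\theta^2)$. This is the stated value.
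\end{proof}

For instance, let $w\equiv1$ and let $\mu^+,\mu^-$ have finitely many atoms $x_i,y_j$. Suppose
that no three atoms are collinear and that their convex hull lies in the interior of $\Omega$.
Then
\[
\lim_{\eps\to0}\frac{V_\eps-V}{\eps^{2/(2+\theta)}}
=C_{d,\alpha}\min\Big\{\sum_{i,j}|x_i-y_j|^{\frac{2-\theta}{2+\theta}}M_{ij}^\beta:
(M_{ij})\text{ an optimal plan for the cost }|x-y|\Big\},
\]
and $q_\eps$ converges to the flow of the unique minimizing plan. The exponent that governs this
selection is $\beta$, which is strictly smaller than $\alpha$.

\subsection{Sharpness of the Rates}\label{sec:sharp}

Let $\sigma\in(0,1]$, and let $f\ge0$ on $\R^n$ satisfy $\int f\ge1$. For any $s>0$, the function
$f$ has mass at least $\frac12$ either outside or inside the ball $\{|y|\le s\}$. With H\"older's
inequality and $s=\eps^{1/(\sigma+\theta)}$, this gives
\begin{equation}\label{eq:slice}
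\int\Big(|y|^\sigma f+\frac\eps\alpha f^\alpha\Big)\dd y
\ge C^{-1}\min\{s^\sigma,\eps s^{-\theta}\}=C^{-1}\eps^{\sigma/(\sigma+\theta)} .
\end{equation}
Take $\Omega=[-2,2]^d$, $\mu=\delta_0-\delta_{e_1}$ and $w(t,y)=1+|y|^\sigma$, so that $V=1$.
Testing the constraint with functions of $t$ shows that every feasible $q\in L^\alpha$ has
$\int|q(t,y)|\dd y\ge1$ for almost every $t\in(0,1)$. By \eqref{eq:slice},
$V_\eps-V\ge C^{-1}\eps^{\sigma/(\sigma+\theta)}$. Thus Theorem~\ref{thm:rate} is sharp. Since
$\frac1{1+\theta}<\frac2{2+\theta}$, Theorem~\ref{thm:main} does not extend to Lipschitz costs.

Next take $d=2$, $w\equiv1$, $\Omega=\{1\le|x|\le2,\ x_2\ge0\}$ and
$\mu=\delta_{e_1}-\delta_{-e_1}$, so that $V=\pi$. Use polar coordinates with radius $1+y$.
Testing with functions of the angle gives $\int_0^1|q|\dd y\ge1$ for almost every angle. The area
element carries the factor $1+y$, and so \eqref{eq:slice} yields
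$V_\eps-V\ge C^{-1}\eps^{1/(1+\theta)}$. Hence the interior condition in
Assumption~\ref{ass:smooth} cannot be dropped either.

\subsection{Failure of Convergence}

The convergence of minimizers in \cite[Corollary 4.6]{LMM} holds along subsequences. We use the
gap between $\beta$ and $\alpha$ to show that subsequences cannot be avoided for \eqref{BPe}.

\begin{theorem}\label{thm:nonconv}
Let $d\ge2$, $1<\alpha<d/(d-1)$, $\Omega=[-3,3]^d$ and $w\equiv1$. There are probability measures
$\mu^\pm$, with disjoint supports in the interior of $\Omega$, for which $q_\eps$ has no
weak-$*$ limit as $\eps\to0$.
\end{theorem}
\begin{proof}
Let $Y:=[1,2]\times[0,1]^{d-2}$, with points $y=(s,y')$. For a probability measure $\lambda$ on
$Y$ put
\[
\mu^+_\lambda:=\int\big(\tfrac13\delta_{(s,0,y')}+\tfrac23\delta_{(-s,0,y')}\big)\dd\lambda,\qquad
\mu^-_\lambda:=\int\big(\tfrac13\delta_{(0,s,y')}+\tfrac23\delta_{(0,-s,y')}\big)\dd\lambda .
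\]
The function $u(x)=(|x_2|-|x_1|)/\sqrt2$ is $1$-Lipschitz. Its increase from a source to a sink
equals their distance exactly when both belong to the same $y$. So $u$ is an optimal potential,
and the rays are the four sides of the square belonging to each $y\in\spt\lambda$. The solutions
of \eqref{BP} are the flows $q^{\lambda,t}$ that send the fractions $t$, $\frac13-t$,
$\frac13-t$, $\frac13+t$ along these sides, where $t:Y\to[0,\frac13]$ is measurable.

For $p>1$ let
\[
e_p(t):=t^p+2(\tfrac13-t)^p+(\tfrac13+t)^p .
\]
This function has a unique minimizer $t_p$, which lies in $(0,\frac13)$. It is characterized by
the condition that $\frac13-t$ is the power mean of order $p-1$ of $t$ and $\frac13+t$. Power
means of distinct numbers increase strictly with the order, and so $t_\alpha\ne t_\beta$. Write
$q^\lambda_\eps$ for the solution of \eqref{BPe}.

\emph{Finitely supported $\lambda$.} By Proposition~\ref{prop:explicit},
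$\Lambda(q^{\lambda,t})$ is a linear combination of the numbers $e_\beta(t(y))$ with positive
coefficients. By Corollary~\ref{cor:value}, $q^\lambda_\eps\wsto q^{\lambda,t_\beta}$.

\emph{$\lambda$ with a bounded density $f$.} A change of variables gives
\[
\|q^{\lambda,t}\|_\alpha^\alpha=2^{\alpha/2}\int_Ys\,f(y)^\alpha\,e_\alpha(t(y))\dd y .
\]
So $q^{\lambda,t_\alpha}$ is the unique solution of \eqref{BP} with least $L^\alpha$ norm.
Comparison with it shows $\|q_\eps^\lambda\|_\alpha\le\|q^{\lambda,t_\alpha}\|_\alpha$. Every
cluster point solves \eqref{BP} and inherits this bound. Hence
$q^\lambda_\eps\wsto q^{\lambda,t_\alpha}$.

\emph{Continuity in $\lambda$.} For constant $t$, the map $\lambda\mapsto q^{\lambda,t}$ is
weak-$*$ continuous. So is $\lambda\mapsto q^\lambda_\eps$ for fixed $\eps$. Indeed, if
$\lambda_k\wsto\lambda$, then $\mu_{\lambda_k}\to\mu_\lambda$ in $(W^{1,\alpha'})^*$ by the
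compact embedding. Lemma~\ref{lem:exist} provides $p_k\to0$ in $L^\alpha$ with
$\Div p_k=\mu_{\lambda_k}-\mu_\lambda$. Comparison with $q^\lambda_\eps+p_k$ shows that
$(q_\eps^{\lambda_k})$ is bounded in $L^\alpha$ and that each of its weak cluster points solves
\eqref{BPe} for $\lambda$. Uniqueness gives the claim.

\emph{Baire's theorem.} By Theorem~\ref{thm:rate}, all the flows above lie in one ball of
$\mathcal M(\Omega,\R^d)$. Let $d_*$ metrize weak-$*$ convergence on it. For
$p\in\{\alpha,\beta\}$ and $k\in\mathbb N$, the set
\[
\big\{\lambda:\ d_*(q_\eps^\lambda,q^{\lambda,t_p})<1/k\ \text{ for some }\eps<1/k\big\}
\]
is open in the compact metrizable space of probability measures on $Y$. It is dense, because it
contains one of the two dense classes just considered. For each $\lambda$ in the residual
intersection of these sets, $q^{\lambda,t_\alpha}$ and $q^{\lambda,t_\beta}$ are distinct cluster
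points of $q^\lambda_\eps$.
\end{proof}

\section{Conclusion \& Outlook}\label{sec:concl}

The regularized Beckmann problems converge on every Lipschitz domain, at a worst-case rate set by
the regularity of $w$. Under Assumption~\ref{ass:smooth}, the error at order
$\eps^{2/(2+\theta)}$ comes only from rays that carry positive mass, and each of them contributes
the value of its own cell problem. Without conjugate points this determines the limit flow for
atomic marginals. For general marginals there may be no limit.

Two cases remain open. If shortest curves touch the boundary, we have the bound of
Theorem~\ref{thm:rate} but no exact coefficient. If $\min\Lambda=0$, the true order of $V_\eps-V$
is smaller than $\eps^{2/(2+\theta)}$, and we have not determined how it depends on the
marginals.

\appendix
\section{Proofs of Lemmas~\ref{lem:field} and~\ref{lem:cell}}

\begin{proof}[Proof of Lemma~\ref{lem:field}]
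Every point of $\Omega$ is the center of a ball for which there is a vector $v$ with the
following property: $x+s(v+\zeta)\in\Omega$ for all $x\in\Omega$ in the doubled ball, all
$|\zeta|\le1$ and all sufficiently small $s\ge0$, uniformly in $x$ and $\zeta$. At interior points
take $v=0$. Where $\Omega$ is the epigraph of a $K$-Lipschitz function, take $1+K$ times the
upward unit vector.

Cover $\Omega$ by finitely many such balls, choose a subordinate smooth partition of unity
$(\chi_i)$, and set $X:=\sum_i\chi_iv_i$. The point $T_{s,\zeta}(x)$ is reached from $x$ by the
successive steps $s\chi_i(x)(v_i+\zeta)$. For small $s_0$, all intermediate points stay in the
doubled balls of the indices with $\chi_i(x)>0$. So they stay in $\Omega$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
\emph{Part 1.} Let $\tau\le1$, and let $\omega_n$ be the volume of the unit ball of $\R^n$. For
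fixed $(a,b,z)$, the law of $(a,b,z+h\zeta)$ induces the density
\[
f_z(t,y)=\frac{\mathbf 1_{\{|y-z(t)|\le h(t)\}}}{\omega_nh(t)^n}\quad(a<t<b),
\qquad\int f_z(t,y)^\alpha\dd y=\omega_n^{1-\alpha}h(t)^{-\theta}.
\]
Thus $\|f_z\|_\alpha\le C_\tau$ for all $(a,b,z)$. Since $I$ is quadratic and $\E_\zeta\zeta=0$,
we also have $\E_\zeta I(z+h\zeta)\le I(z)+C\tau$. Taking $z=0$, with $(a,b)$ distributed as in
\eqref{eq:mult}, shows that $E_R(m)<\infty$.

Let $P$ be admissible with $\cE(P)<\infty$. The part of $f_z$ where $h<\tau$ has norm at most
$C\tau^{(1-\theta)/\alpha}$. The $P$-integral of the part where $h=\tau$ is bounded by the
convolution in $y$ of $\rho_P$ with a probability density. Therefore
\[
\Big\|\int f_z\dd P\Big\|_\alpha\le\|\rho_P\|_\alpha+C\tau^{(1-\theta)/\alpha}.
\]
So adding $h\zeta$ increases $\cE$ by an amount that tends to zero with $\tau$.

Fix $\tau$ and $\eta>0$. For fixed $(a,b)$, the map $z\mapsto f_z$ is continuous from
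$H^1_0(a,b)$ to $L^\alpha$, by dominated convergence in $t$. Choose a sequence of Lipschitz
functions that is dense in $H^1_0((0,1),\R^n)$. Rescale each of them to $(a,b)$, multiplying its
values by $b-a$; this preserves the Lipschitz constant. Given $(a,b,z)$, let $y$ be the first
rescaled function with
\[
I(y)<I(z)+\eta\quad\text{and}\quad\|f_y-f_z\|_\alpha<\eta .
\]
This choice is measurable. If the chosen index exceeds $j_0$, take $y:=0$ instead. The first
inequality then still holds because $I\ge0$. For large $j_0$ the exceptional set has so little
mass that $\int\|f_y-f_z\|_\alpha\dd P\le2\eta P(\mathcal Z)$. The law of $(a,b,y+h\zeta)$ has the
required form. Its energy exceeds $\cE(P)$ by arbitrarily little if $\tau$ and $\eta$ are small.

\emph{Part 2.} Let $J\neq0$ satisfy $I(J)=0$. Since $I\ge0$, adding a multiple of $J$ to $z$ does
not change $I(z)$. Let $P$ be $M$ times the law of $(0,L,h\zeta+K\xi J)$, where $\xi$ is uniform
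on $[0,1]$ and independent of $\zeta$. Then $\int I\dd P\le C\tau$ for every $K>0$, and
\[
\rho_P(t,y)\le C\,h(t)^{-n}\min\Big\{1,\frac{2h(t)}{K|J(t)|}\Big\}.
\]
The slices $\rho_P(t,\cdot)$ have mass $M$, and $J\ne0$ almost everywhere. Hence
$\int\rho_P(t,y)^\alpha\dd y$ is dominated by $Ch(t)^{-\theta}$ and tends to zero almost
everywhere as $K\to\infty$. Let $K\to\infty$ and then $\tau\to0$.
\end{proof}

\end{document}
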